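\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pto}{\xrightarrow{\mathbb P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\ab}{\bar\alpha}

\title{Maximum likelihood in the Ewens--Pitman model for arbitrary data: All sublinear regimes, with rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the maximum likelihood estimator of the discount and strength parameters $(\alpha,\theta)$ of the Ewens--Pitman model along every sequence of partitions whose number of blocks diverges sublinearly. Nothing is assumed about how the data are generated. To first order, the estimator is a function of the sample size, the number of blocks and a Sibuya fit to the block sizes. In the principal phase we prove this with a finite-sample error bound whose constant is absolute, and we locate a sharp transition to a phase where the estimated discount is exactly zero. The four regimes of Ascolani, Beraha and Favaro all lie in the principal phase. We recover them under weaker assumptions, give a necessary and sufficient condition for the convergence of the estimated discount, and obtain exact equivalents in the two regimes where the estimated strength is bounded. A second-order expansion then yields rates of convergence. Finally, for data from the scaled Ewens--Pitman model, we prove that both estimators are consistent and jointly asymptotically normal.
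\end{abstract}

\noindent\textbf{Keywords:} Random partitions; Pitman--Yor process; Sibuya distribution; misspecification.

\section{Introduction}

\subsection{Background and motivations}

The Ewens--Pitman (EP) model is the law of the partition obtained by sampling from a Pitman--Yor process \citep{PY97,Pit06}. Its discount $\alpha$ and strength $\theta$ are routinely fitted by maximum likelihood, for instance in species sampling problems \citep{LMP07}. Since the model is seldom believed to be exact, one would like to know which features of the data the Maximum Likelihood Estimator (MLE) $(\hat\alpha,\hat\theta)$ measures.

Most of the available answers concern exchangeable data. Under the EP model itself, \citet{KMK26} show that $\hat\alpha$ is asymptotically mixed normal and that $\hat\theta$ has a random limit; \citet{Kor25} treats the estimation of $\alpha$ for a class of Gibbs partitions. Independent sampling from a regularly varying distribution is studied by \citet{FN23}, \citet{FV22} and \citet{BFN26}. The work closest to ours is \citet{ABF26}, who dispense with exchangeability. They assume that the number of blocks is regularly varying in the sample size $n$, with index $\gamma\in(0,1)$, and that the distribution of the block sizes converges faster than $1/\log n$ in a weighted $\ell^1$ norm. They prove that $\hat\alpha$ has a limit $\alpha^*$, and that $\hat\theta$ grows polynomially, grows slowly, stays bounded or tends to $-\alpha^*$, depending mainly on the sign of $\gamma-\alpha^*$.

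That result leaves several questions open. Its assumptions concern an infinite sequence of datasets and say nothing about the one at hand. They exclude $\gamma\in\{0,1\}$ and degenerate limits of $\hat\alpha$, so the list of regimes need not be exhaustive. Two of the four regimes are described only qualitatively. Finally, \citet[Section 5]{ABF26} ask for the rates of convergence of the MLE, and whether these change from one regime to another.

\subsection{Preview of our contributions}

We treat the MLE as a deterministic function of a partition of $n$ items into $K$ blocks. Theorem~\ref{thm:main} classifies its behaviour assuming only that $K\to\infty$ and $K/n\to0$. The classification is governed by $b=a\log(n/K)$, where $a$ is a one-parameter fit to the block sizes. The estimated discount vanishes for $b<2$, is of order $1/\log(n/K)$ for bounded $b>2$, and is equivalent to $a$ when $b\to\infty$. In the last case a single formula for $\hat\theta$, with a finite-sample error bound, covers the four known regimes and the transitions between them.

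Corollary~\ref{cor:four} specializes this to the setting of \citet{ABF26} and sharpens their theorem. Theorem~\ref{thm:second} and Corollary~\ref{cor:rates} address their question on rates: the rate of $\hat\alpha$ does change, at $\gamma=2\alpha^*/(1+\alpha^*)$, which is strictly inside their first regime. In Section~\ref{sec:scaled} we obtain the joint limit law of the MLE under their scaled EP model. All proofs are in the Appendix.

\section{Maximum likelihood estimation in the Ewens--Pitman model}

\subsection{The behaviour of the estimators for arbitrary partitions}

Take a partition of $n$ items into $K$ blocks, $1<K<n$, with sizes $N_1\ge\dots\ge N_K$, and let $M_r$ count the blocks of size $r$. With $(x)_j$ the rising factorial, the EP likelihood is
\begin{equation}\label{eq:lik}
p_{\alpha,\theta}=\frac{\prod_{i=1}^{K-1}(\theta+i\alpha)}{(\theta+1)_{n-1}}\prod_{j=1}^K(1-\alpha)_{N_j-1},
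\qquad 0\le\alpha<1,\quad\theta>-\alpha .
\end{equation}
The maximum is attained (Lemma~\ref{lem:score}), and $(\hat\alpha,\hat\theta)$ denotes any maximizer. Limits are taken along a sequence of partitions whose index is suppressed, and $x\sim y$ means $x/y\to1$.

For $x\in[0,1)$ set
\[
h_r(x)=\sum_{i=1}^{r-1}\frac1{i-x},\qquad H(x)=\frac1{K-1}\sum_{j=2}^Kh_{N_j}(x),\qquad J=\#\{j\ge2:N_j\ge2\}.
\]
If $J\ge1$, let $a\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:a}
aH(a)=1,
\end{equation}
and if $J=0$ let $a=1$. Equation \eqref{eq:a} is the likelihood equation for fitting the distribution $q_a(r)=a(1-a)_{r-1}/r!$ of \citet{Sib79} to all block sizes \emph{except the largest}. Put also
\[
m=n/K,\qquad b=a\log m,\qquad Q=J+K(1-a)^2 .
\]

Let $\psi$ be the digamma function. For $a\in(0,1)$, the map $F_a(t)=\psi(t/a)-a\psi(t+1-a)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, so we can define
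\[
T=F_a^{-1}\{\log(K/n^a)\}.
\]
Uniformly for $a$ in compact subsets of $(0,1)$,
\begin{equation}\label{eq:Finv}
F_a^{-1}(z)\sim(ae^z)^{1/(1-a)}\quad(z\to+\infty),\qquad F_a^{-1}(z)\sim a/|z|\quad(z\to-\infty);
\end{equation}
see Lemma~\ref{lem:Psi}. Finally, let $\phi(u)=1/u-1/(e^u-1)$, with $\phi(0)=1/2$. Since $\phi'(u)=\{2\sinh(u/2)\}^{-2}-u^{-2}<0$, this function decreases from $1/2$ to $0$ on $[0,\infty)$. We read $u/(e^u-1)$ as $1$ at $u=0$.

\begin{theorem}\label{thm:main}
Along any sequence of partitions with $K\to\infty$ and $K/n\to0$ we have $\hat\alpha-a\to0$. Moreover:
\begin{enumerate}
\item[(i)] If $\limsup b<2$, then $\hat\alpha=0$ eventually and $\hat\theta\sim K/\log m$.
\item[(ii)] If $b\to b_0\in[2,\infty)$ and $u\ge0$ solves $\phi(u)=1/b_0$, then
\[
\hat\alpha\log m\to u,\qquad\hat\theta\sim\frac{u}{e^u-1}\,\frac K{\log m}.
\]
\item[(iii)] If $b\to\infty$ and $Q\to\infty$, then $\hat\alpha\sim a$, $1-\hat\alpha\sim1-a$ and $\hat\theta+\hat\alpha\sim T$.
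\item[(iv)] If $Q$ is bounded, then $(\hat\alpha,\hat\theta)\to(1,-1)$.
\end{enumerate}
Furthermore, there is an absolute constant $c_0$ such that every partition with $\min\{b,Q\}\ge c_0$ satisfies
\begin{equation}\label{eq:bound}
\frac{|\hat\alpha-a|}{a(1-a)}+\left|\frac{\hat\theta+\hat\alpha}{T}-1\right|
\le c_0\left\{b^2e^{-b}+\frac{(\log K)^2}{K}+\frac1Q\right\}.
\end{equation}
\end{theorem}

The list is exhaustive: any sequence with $K\to\infty$ and $K/n\to0$ has a subsequence of one of the four types. Case (iii), which we call the principal phase, applies whenever $a$ stays away from $0$ and $1$. Every quantity on the right of \eqref{eq:bound} can be computed from the observed partition.

In cases (i) and (ii) we have $a\to0$, and $1/a$ is the average of $\log N_2,\dots,\log N_K$ up to a bounded term. The transition at $b=2$ therefore occurs when the geometric mean of these block sizes is about $\sqrt m$. With a larger geometric mean, the likelihood selects the one-parameter Ewens model.

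\begin{remark}
Up to a change of variable, $F_a$ is the function through which \citet{KMK26} express the limit of $\hat\theta$ in the well-specified case, and an equivalent criterion appears in \citet[Theorem 3]{FV22}. Estimators of the form \eqref{eq:a}, with the largest block retained, are studied by \citet{FN23} and \citet{Kor25}. The contribution of Theorem~\ref{thm:main} is to determine when these objects describe the MLE of an arbitrary partition, how accurately, and what replaces them otherwise. The largest block has to be removed for the theorem to hold; see Section~\ref{sec:ex}.
\end{remark}

\subsection{The four regimes revisited}

Now let the partitions be random, possibly with random $n$, and assume the following.
\begin{itemize}
\item[\textbf{(A$'$)}] $K\pto\infty$ and $\log K/\log n\pto\gamma$ for some $\gamma\in[0,1)$.
\item[\textbf{(B$'$)}] $M_r/K\pto p_r$ for each $r$, where $(p_r)$ is a probability mass function with $p_1<1$ and $\sum_rp_r\log r<\infty$.
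\end{itemize}
Let $\alpha^*\in(0,1)$ solve $\alpha^*\sum_rp_rh_r(\alpha^*)=1$, and define
\[
I^*=\frac1{(\alpha^*)^2}+\sum_rp_rh_r'(\alpha^*),\qquad\Delta=H(\alpha^*)-\frac1{\alpha^*},\qquad\xi=\frac{\Delta\log n}{I^*}.
\]
Assumptions (A) and (B) of \citet{ABF26} require in addition that $\gamma>0$ and
\begin{equation}\label{eq:AB}
\frac K{n^\gamma\ell(n)}\pto C,\qquad\log n\sum_{r\ge2}\left|\frac{M_r}K-p_r\right|\log r\pto0,
\end{equation}
for a slowly varying function $\ell$ and a random variable $C\in(0,\infty)$.

\begin{corollary}\label{cor:four}
Under (A$'$) and (B$'$), $\hat\alpha\pto\alpha^*$ if and only if
\begin{equation}\label{eq:iff}
\frac1{K-1}\sum_{j=2}^K\log N_j\pto\sum_rp_r\log r .
\end{equation}
When \eqref{eq:iff} holds,
\[
\hat\theta+\hat\alpha=
\begin{cases}
\displaystyle\Big(\frac{\alpha^*K}{n^{\alpha^*}}\Big)^{\frac1{1-\alpha^*}}
\exp\Big\{\frac{(1-\gamma)\xi}{(1-\alpha^*)^2}+o_p(1+|\xi|)\Big\}&\text{if }\alpha^*<\gamma,\\[2.5ex]
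F_\gamma^{-1}\{\log(K/n^\gamma)+\xi\}\,(1+o_p(1))&\text{if }\alpha^*=\gamma\text{ and }\xi=O_p(1),\\[1.5ex]
\displaystyle\frac{\alpha^*}{(\alpha^*-\gamma)\log n}\,(1+o_p(1))&\text{if }\alpha^*>\gamma .
\end{cases}
\]
If $\gamma>0$ and \eqref{eq:AB} holds, then \eqref{eq:iff} holds and $\xi\pto0$.
\end{corollary}

By the last sentence and \eqref{eq:Finv}, the corollary contains Theorem 1 of \citet{ABF26}. It also sharpens it. For $\alpha^*<\gamma$, their equivalent $\hat\theta\sim(\alpha^*K/n^{\alpha^*})^{1/(1-\alpha^*)}$ is valid, given \eqref{eq:iff}, if and only if $\xi\pto0$. Thus a rate is needed for one signed linear statistic only. For $\alpha^*=\gamma$ and bounded $\ell$, their conclusion $\hat\theta=O_p(1)$ becomes, under their assumptions,
\[
\hat\theta=F_\gamma^{-1}[\log\{C\ell(n)\}]-\gamma+o_p(1).
\]
For $\alpha^*>\gamma$, their conclusion $\hat\theta\pto-\alpha^*$ is replaced by an equivalent for the distance of the MLE from the boundary $\theta=-\alpha$, and no rate is needed for the spectrum.

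The condition $K/n\to0$ cannot be removed from Theorem~\ref{thm:main}. When $K$ grows linearly, $\hat\alpha$ stays strictly below $a$.

\begin{proposition}\label{prop:linear}
Consider a sequence of partitions with $K\to\infty$, $m\to\mu\in(1,\infty)$ and $M_r/K\to p_r$ for each $r$, where $p_1<1$. Then $a\to\alpha^*$, and $(\hat\alpha,\hat\theta/K)$ eventually lies in a compact subset of $[0,1)\times(0,\infty)$. Each of its limit points $(x,\lambda)$ satisfies $x<\alpha^*$ and maximizes
\[
\mathcal L(x,\lambda)=\int_0^1\log(\lambda+xs)\,ds-\int_0^\mu\log(\lambda+s)\,ds-\sum_rp_r\int_0^xh_r(s)\,ds .
\]
\end{proposition}

\subsection{Rates of convergence}

When $a$ stays away from $0$ and $1$, the leading error term in Theorem~\ref{thm:main} can be computed. Write $\hat I=a^{-2}+H'(a)$ and $\Lambda=(1+T)\log\{K/(1+T)\}$.

\begin{theorem}\label{thm:second}
Consider a sequence of partitions with $K\to\infty$ and $K/n\to0$, along which $a$ stays in a compact subset of $(0,1)$. Then $T=o(K)$ and
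\begin{equation}\label{eq:second}
a-\hat\alpha=\frac{T\log\{n/(1+T)\}-a\log(n/N_1)+o(\Lambda)}{a\hat IK}=O\Big(\frac\Lambda K\Big).
\end{equation}
If also $K/n^a\to\infty$, then
\begin{equation}\label{eq:second2}
a-\hat\alpha\sim\frac{\log m}{(1-a)\hat I}\Big(\frac am\Big)^{\frac a{1-a}},\qquad
\frac{\hat\theta+\hat\alpha}T-1\sim\frac{(\log m)^2}{(1-a)^3\hat I}\Big(\frac am\Big)^{\frac a{1-a}}.
\end{equation}
\end{theorem}

For data from the EP model with fixed parameters, $\Lambda/K$ has order $n^{-\alpha}\log n$. This is the scale on which \citet{KMK26} compare the MLE with estimators that use a plug-in value of $\theta$. In general, \eqref{eq:second} turns a limit theorem for the linear statistic $\Delta$ into one for $\hat\alpha$.

\begin{corollary}\label{cor:rates}
Assume (A$'$), (B$'$) and $\sqrt K\Delta\dto Z$ for some random variable $Z$. Let $\gamma_c=2\alpha^*/(1+\alpha^*)$. If $\gamma<\gamma_c$, then $\sqrt K(\hat\alpha-\alpha^*)\dto-Z/I^*$. If $\gamma>\gamma_c$, then
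\[
\alpha^*-\hat\alpha=\frac{\log m}{(1-\alpha^*)I^*}\Big(\frac{\alpha^*}m\Big)^{\frac{\alpha^*}{1-\alpha^*}}(1+o_p(1)),
\]
which is of larger order than $K^{-1/2}$.
\end{corollary}

Since $\gamma_c>\alpha^*$, the rate $K^{-1/2}$ is common to three of the four regimes and to part of the remaining one. The threshold is reached when $\hat\theta$ is about $\sqrt K$. This agrees with an observation of \citet[Section 2.2]{FV22} for independent samples: a prescribed strength of smaller order than $\sqrt K/\log n$ does not affect the limit law of the estimated discount.

\section{Inference in the scaled Ewens--Pitman model}\label{sec:scaled}

In the scaled EP model of \citet{ABF26}, the partition has law \eqref{eq:lik} with $\theta=\lambda n^\beta$, $\beta\in(0,1)$. We allow any $\theta_n\to\infty$ with $\theta_n/n\to0$. The moments of $K$ in this range are studied by \citet{Tsu20}. Central limit theorems for block counts when $\theta_n=\lambda n$ are due to \citet{CDF24} and \citet{BCDF26}, and \citet{Tsu17} studies the MLE of a diverging $\theta$ when $\alpha=0$ is known. Here both parameters are estimated. Let
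\[
I_\alpha=\frac1{\alpha^2}+\sum_rq_\alpha(r)h_r'(\alpha)
\]
be the Fisher information of the Sibuya distribution. It equals $\pi/\{\alpha\sin(\pi\alpha)\}$ \citep[Proposition 2.4]{Kor25}.

\begin{theorem}\label{thm:clt}
Let the partition follow the EP model with parameters $(\alpha,\theta_n)$, where $\alpha\in(0,1)$, $\theta_n\to\infty$ and $\theta_n/n\to0$. Then
\[
\left(\sqrt{KI_\alpha}\,(\hat\alpha-\alpha),\ \sqrt{\frac{1-\alpha}{\alpha\theta_n}}\,(\hat\theta-\theta_n)\right)\dto(Z_1,Z_2),
\]
where $Z_1$ and $Z_2$ are independent standard normal variables.
\end{theorem}

For fixed $\theta$ the MLE of the strength is inconsistent \citep{KMK26}. Theorem~\ref{thm:clt} shows that $\hat\theta/\theta_n\pto1$ however slowly $\theta_n$ diverges, and that $\hat\theta\pm1.96\{\hat\alpha\hat\theta/(1-\hat\alpha)\}^{1/2}$ is an asymptotic $95\%$ confidence interval for $\theta_n$. When $\theta_n=\lambda n^\beta$, the error of $\hat\alpha$ has order $n^{-\{\alpha+\beta(1-\alpha)\}/2}$ and the relative error of $\hat\theta$ has order $n^{-\beta/2}$. There is no transition at $\gamma_c$ in this model. Beyond $\gamma_c$ the statistic $a$ is itself biased, and the correction \eqref{eq:second2} removes the bias.

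\section{Illustrations}\label{sec:ex}

\paragraph{Pairs and one large block.} Let $N_2=\dots=N_K=2$. Then $a=1/2$, and the duplication formula gives $F_{1/2}(t)=\psi(t)/2+\log2$. Hence, whenever $K\to\infty$ and $K/n\to0$,
\begin{equation}\label{eq:half}
\hat\alpha\to1/2,\qquad\hat\theta+\hat\alpha\sim\psi^{-1}[\log\{K^2/(4n)\}].
\end{equation}
If $K=o(\log n)$, the Sibuya fit to all $K$ blocks tends to $0$, which is why \eqref{eq:a} omits $N_1$. In Scenario D of \citet{ABF26} one has $\alpha^*=1/2$ and $K\approx2n^{0.3}$. At $n=10^8$ the last expression in \eqref{eq:half} is then about $0.14$, in line with the visible gap between $\hat\theta$ and $-1/2$ that they report.

\paragraph{Large blocks and singletons.} Let $\lceil fK\rceil$ blocks have size $K$ and the others size $1$, with $f\in(0,1)$. Then $m\sim fK$ and $1/a\sim f\log K$, so $b\to1/f$. If $f>1/2$, then $\hat\alpha=0$ eventually. If $f<1/2$, then $\hat\alpha\log K\to\phi^{-1}(f)>0$. Since $K\sim(n/f)^{1/2}$, cases (i) and (ii) occur even under an exact power law for $K$.

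\paragraph{A spectrum with a misleading limit.} Let $\lceil K/\log K\rceil$ blocks have size $K$ and the others size $2$. Then (A$'$) and (B$'$) hold with $p_2=1$ and $\alpha^*=\gamma=1/2$, but \eqref{eq:iff} fails. Here $H(x)\to1+1/(1-x)$, so $\hat\alpha\to(3-\sqrt5)/2$ and $\hat\theta$ grows polynomially.

\paragraph{Independent block sizes.} Draw $K$ block sizes independently from a law $p$ with $\sum_{j>r}p_j\sim cr^{-\gamma}$, where $c>0$ and $\gamma\in(0,1)$. Then $n/K^{1/\gamma}$ has a positive stable limit law, so (A$'$) holds. By the classical central limit theorem, Corollary~\ref{cor:rates} applies with $Z$ centred normal with variance $\operatorname{Var}_p\{h_N(\alpha^*)\}$. The choice $p=q_\gamma$ gives $\alpha^*=\gamma<\gamma_c$. Multiplying all sizes by a large integer makes $\alpha^*$ small without changing $\gamma$, and gives $\gamma>\gamma_c$.

\section{Discussion}

For partitions with a diverging but sublinear number of blocks, the first-order behaviour of the EP estimator is determined by $n$, $K$ and $a$. The analysis of the MLE under a given data-generating mechanism is thereby reduced to that of $K$ and of the linear statistic $H$.

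Some cases remain outside our results. We do not treat bounded $K$ or $K/n\to1$, and Proposition~\ref{prop:linear} only describes limit points. When $b\to2$, Theorem~\ref{thm:main} gives $\hat\alpha=o(1/\log m)$ but does not decide whether $\hat\alpha=0$. We have not computed a numerical value for $c_0$. The same reduction may also be useful for posterior distributions of $(\alpha,\theta)$, which we have not considered.

\clearpage
\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The argument is organized around the ratio $\nu=(K-1)\hat\alpha/(\hat\theta+\hat\alpha)$ and has four steps.
\begin{enumerate}
\item Establish stability bounds for the equations defining $a$ and $T$, and rewrite the likelihood equations (Lemmas~\ref{lem:Phi}--\ref{lem:score}).
\item Solve the likelihood equations by Riemann sums when $\nu$ is bounded (Lemma~\ref{lem:finite}).
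\item When $\nu\to\infty$, compare $\hat\alpha$ with $a$ (Lemmas~\ref{lem:infinite} and~\ref{lem:alpha}) and then $\hat\theta+\hat\alpha$ with $T$ (Lemma~\ref{lem:theta}).
\item Translate the conditions on $\nu$ into conditions on $b$.
\end{enumerate}
Throughout, $k=K-1$ and $\Phi(x)=xH(x)$. We use the standard facts $\psi(z+1)=\psi(z)+1/z$, $|\psi(z)-\log z|\le1/z$ and $\psi'(z)=\sum_{i\ge0}(z+i)^{-2}$, valid for $z>0$. Since $i-x\ge i(1-x)$ for $i\ge1$, we also have
\begin{equation}\label{eq:h}
|h_r(0)-\log r|\le1,\qquad0\le h_r'(x)\le\frac2{(1-x)^2},\qquad0\le h_r''(x)\le\frac3{(1-x)^3}.
\end{equation}

\begin{lemma}\label{lem:Phi}
If $J\ge1$, then $\Phi$ increases strictly from $0$ to $\infty$ on $[0,1)$, and
\[
|\Phi(x)-1|\ge|x-a|\max\left\{\frac1a,\ \frac J{k(1-x)(1-a)}\right\}.
\]
\end{lemma}
\begin{proof}
The first claim is clear from the definition of $H$. For the second, write
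\[
\Phi(x)-\Phi(a)=\frac{x-a}k\sum_{j=2}^K\sum_{i=1}^{N_j-1}\frac i{(i-x)(i-a)}.
\]
As $i/(i-x)\ge1$, the double sum is at least $kH(a)=k/a$. Its terms with $i=1$ add up to $J/\{(1-x)(1-a)\}$.
\end{proof}

For $x\in(0,1)$ and $w>0$ define $y(x,w)=1-x+xw$ and
\[
\Psi(x,w)=\psi(w)-x\psi(y(x,w))+x\log n-\log K,\qquad
\sigma(x,w)=(1-x)\left\{1+\frac1{w\,y(x,w)}\right\}.
\]
Thus $\Psi(x,w)=F_x(xw)-\log(K/n^x)$, and $T/a$ is the zero of $\Psi(a,\cdot)$.

\begin{lemma}\label{lem:Psi}
With $y=y(x,w)$,
\[
w\,\partial_w\Psi(x,w)\ge\frac{\sigma(x,w)}{12},\qquad
\left|\partial_x\Psi(x,w)-\log\frac n{1+y}-\frac1{y^2}\right|\le3 .
\]
Moreover $F_x$ is an increasing bijection onto $\mathbb R$, the map $(x,z)\mapsto F_x^{-1}(z)$ is continuous, and \eqref{eq:Finv} holds.
\end{lemma}
\begin{proof}
We have
\[
\frac1{w+i}-\frac x{y+i}=\frac{(1-x)(1+i)}{(w+i)(y+i)}>0,
\]
and therefore
\[
\partial_w\Psi=\sum_{i\ge0}\left\{\frac1{(w+i)^2}-\frac{x^2}{(y+i)^2}\right\}\ge(1-x)\sum_{i\ge0}\frac{1+i}{(w+i)^2(y+i)}.
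\]
If $w\le1$, then $y\le1$, and the term $i=0$ gives $w\partial_w\Psi\ge(1-x)/(wy)\ge\sigma/2$. If $w>1$, then $1\le y\le w$. For $i\ge w$ we have $(1+i)/(y+i)\ge1/2$, and $\sum_{i\ge w}(w+i)^{-2}\ge1/(3w)$. Hence $w\partial_w\Psi\ge(1-x)/6\ge\sigma/12$.

Next, $x\partial_xy=y-1$, so
\[
\partial_x\Psi=\log n-\psi(y)-(y-1)\psi'(y)=\log n-\psi(1+y)+y^{-2}-(y-1)\psi'(1+y).
\]
The second bound follows from $|\psi(1+y)-\log(1+y)|\le1$ and $\psi'(1+y)\le2/(1+y)$.

By the first bound, $F_x(t)$ has derivative at least $(1-x)/12$ with respect to $\log t$. This gives the bijection and the continuity of the inverse. Finally, locally uniformly in $x$, we have $F_x(t)=(1-x)\log t-\log x+O(1/t)$ as $t\to\infty$ and $F_x(t)=-x/t+O(1)$ as $t\to0$. Inverting these gives \eqref{eq:Finv}.
\end{proof}

In the rest of this section and in Section~\ref{app:second}, we write $(\alpha,\theta)$ for the maximizer $(\hat\alpha,\hat\theta)$ and set
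\begin{gather*}
\ab=1-\alpha,\qquad\tau=\theta+\alpha,\qquad y=1+\theta=\tau+\ab,\qquad\nu=k\alpha/\tau,\\
S=\sum_{i=1}^{n-1}\frac1{\theta+i},\qquad B=S-\frac1y,\qquad R=h_{N_1}(\alpha)-S,\qquad D=k\{1-\Phi(\alpha)\}.
\end{gather*}

\begin{lemma}\label{lem:score}
If $1<K<n$, the maximum of \eqref{eq:lik} is attained. Every maximizer satisfies
\begin{gather}
\sum_{i=0}^{k-1}\frac1{\tau+i\alpha}=S,\label{eq:s1}\\
\sum_{i=0}^{k-1}\frac i{\tau+i\alpha}\le kH(\alpha)+R,\quad\text{with equality if }\alpha>0,\label{eq:s2}\\
D=\tau S+\alpha R=\theta S+\alpha h_{N_1}(\alpha).\label{eq:s3}
\end{gather}
If $m\ge6$, then also $\theta<K$, $B\ge\log(m/2)>1$ and, with absolute implied constants,
\begin{equation}\label{eq:BR}
B=\log\frac n{1+y}+O(1),\qquad R=\frac1\ab-\frac1y+\log\frac{N_1(1+y)}n+O(1).
\end{equation}
In particular, $-O(\log K)\le R\le1/\ab+O(\log K)$.
\end{lemma}
\begin{proof}
The likelihood is positive and continuous, and is $O(\theta^{K-n})$ as $\theta\to\infty$, uniformly in $\alpha$. For bounded $\theta$ it is at most a constant times $\tau\ab/(\tau+\ab)\le\min\{\tau,\ab\}$. So the maximum is attained. The log-likelihood $L$ has derivatives
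\begin{equation}\label{eq:grad}
\partial_\theta L=\sum_{i=1}^k\frac1{\theta+i\alpha}-S,\qquad
\partial_\alpha L=\sum_{i=1}^k\frac i{\theta+i\alpha}-kH(\alpha)-h_{N_1}(\alpha).
\end{equation}
At a maximizer $\partial_\theta L=0$ and $\partial_\alpha L\le0$, with equality if $\alpha>0$. The first relation is \eqref{eq:s1}. Subtracting it from the second gives \eqref{eq:s2}, and $\alpha\partial_\alpha L+\theta\partial_\theta L=0$ gives \eqref{eq:s3}.

Let $m\ge6$. By \eqref{eq:s3}, $\theta S\le D\le k$. If $\theta\ge K$, then
\[
\theta S\ge\sum_{i=1}^{n-1}\frac K{K+i}\ge K\log\frac{K+n}{K+1}\ge K\log3>k,
\]
a contradiction. So $\theta<K$, and $B\ge\log\{(K+n)/(K+2)\}\ge\log(m/2)$. We get \eqref{eq:BR} from $B=\psi(n+\theta)-\psi(1+y)$ and $h_{N_1}(\alpha)=1/\ab+\log N_1+O(1)$. The last claim follows because $y>\ab$, $1/K\le N_1/n\le1$ and $1\le1+y\le K+2$.
\end{proof}

In the next four lemmas we work along a sequence of partitions with $K\to\infty$ and $m\to\infty$.

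\begin{lemma}\label{lem:finite}
Suppose that $\nu\to e^u-1$ for some $u\in[0,\infty)$. Then $\alpha\to0$, $a\to0$,
\[
\alpha\log m\to u,\qquad\theta\sim\frac u{e^u-1}\,\frac K{\log m},\qquad\limsup b\le\frac1{\phi(u)}.
\]
If $\alpha>0$ along the sequence, then $b\to1/\phi(u)$.
\end{lemma}
\begin{proof}
Put $\nu_0=e^u-1$ and $g=u/(e^u-1)$. Since $\tau+i\alpha=\tau(1+\nu i/k)$, equation \eqref{eq:s1} and convergence of Riemann sums give
\begin{equation}\label{eq:riemann}
\frac{\tau S}k\to\int_0^1\frac{ds}{1+\nu_0s}=g,\qquad
\frac\tau{k^2}\sum_{i=0}^{k-1}\frac i{\tau+i\alpha}\to\int_0^1\frac{s\,ds}{1+\nu_0s}=g\,\phi(u).
\end{equation}
Hence $\alpha S=\nu\tau S/k\to u$. As $S\ge\log(m/2)\to\infty$, this forces $\alpha\to0$. Also $\alpha/\tau=\nu/k\to0$, so $\theta\sim\tau$ and eventually $y>1$. By \eqref{eq:BR}, $1+y>\tau$ and $\tau\sim gK/S$,
\[
\log(m/2)\le S\le\log(n/\tau)+O(1)=\log m+\log S+O(1).
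\]
Thus $S\sim\log m$, which proves the claims on $\alpha$ and $\theta$.

Since $\alpha\to0$, we have $R=O(\log K)$. Then \eqref{eq:s2} and \eqref{eq:riemann} give $H(\alpha)\ge\{\phi(u)+o(1)\}\log m$, with equality if $\alpha>0$. By \eqref{eq:h}, $H$ varies by at most $4$ on $[0,1/2]$. Therefore $H(0)\to\infty$, so that $J\ge1$ and $a\le1/H(0)\to0$. It follows that $1/a=H(a)=H(\alpha)+O(1)$. Dividing by $\log m$ gives the claims on $b$.
\end{proof}

When $\alpha>0$ we also use $w=\tau/\alpha=k/\nu$, for which $y=y(\alpha,w)$, and
\[
\rho=\frac{1+w}K,\qquad U=\sum_{i=1}^{k-1}\frac1{w+i},\qquad V=\frac1w-\frac\alpha y=\frac\ab{wy},\qquad W=\ab U+V .
\]
We abbreviate $\sigma=\sigma(\alpha,w)=\ab+V$. In this notation \eqref{eq:s1} takes the two equivalent forms
\begin{equation}\label{eq:UV}
U+V=\alpha B,\qquad\tau S=1+wU .
\end{equation}

\begin{lemma}\label{lem:infinite}
Suppose that $\nu\to\infty$. Then $\rho\to0$, each of $U$, $W$ and $b$ tends to infinity, and
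\begin{gather}
U=\log(1/\rho)+O(1),\qquad W=\alpha\log m+O(1),\label{eq:UW}\\
|D|=O\{(1+w)U+1/\ab\},\qquad\alpha\le a\{1+O(\log K/K)\}.\label{eq:D}
\end{gather}
\end{lemma}
\begin{proof}
Since $w=o(K)$, we have $\rho\to0$ and $U=\psi(w+k)-\psi(w+1)=\log(1/\rho)+O(1)$. From $\alpha(1+w)\le1+y\le2(1+w)$ and $\alpha|\log\alpha|\le1$ we get $\alpha\log(1+y)=\alpha\log(1+w)+O(1)$. So \eqref{eq:BR} gives $\alpha B=\alpha\log m+\alpha U+O(1)$, and \eqref{eq:UW} follows from \eqref{eq:UV}. Considering $\alpha\ge1/2$ and $\alpha<1/2$ separately, we find $\alpha\log m\ge\min\{\log m,U\}/2-O(1)\to\infty$. Hence $W\to\infty$.

By \eqref{eq:s3} and \eqref{eq:UV}, $D=1+wU+\alpha R$. Moreover $\log K=\log(1+w)+U+O(1)=O\{(1+w)U\}$. The bounds on $R$ now give the first part of \eqref{eq:D}, as well as $D\ge-O(\log K)$. If $\alpha>a$, then $J\ge1$ and Lemma~\ref{lem:Phi} gives $(\alpha-a)/a\le-D/k$. This proves the second part of \eqref{eq:D}. Together with $\alpha\log m\to\infty$, it shows that $b\to\infty$.
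\end{proof}

The errors of both estimators will be controlled by
\[
\delta=\frac{|\alpha-a|}{\alpha\ab},\qquad\varepsilon=\frac{\rho+\delta W}\sigma .
\]
Once $U\ge1$ we have $W\ge\sigma$, and so $\delta\le\varepsilon$.

\begin{lemma}\label{lem:alpha}
Suppose that $\nu\to\infty$.
\begin{enumerate}
\item If $\ab U\ge1$ along the sequence, then $J\ge1$ eventually and $\varepsilon=O\{b^2e^{-b}+(\log K)^2/K\}$.
\item If $\ab U<1$ along the sequence, then $\alpha\to1$, $a\to1$ and $w\to0$. If in addition $Q\to\infty$, then $\varepsilon=O(1/Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part 1.} Here $1/\ab\le U$, so \eqref{eq:D} gives $|\Phi(\alpha)-1|=O(\rho U)\to0$. In particular $J\ge1$ eventually, and by Lemma~\ref{lem:Phi}
\begin{equation}\label{eq:delta}
|\alpha-a|=O(\alpha\rho U),\qquad\delta=O(\rho U/\ab).
\end{equation}
Consider first the terms of the sequence with $V\le1$. For these, $W\le2\ab U$ and $\sigma\ge\ab$, so $\varepsilon=O(\rho U^2/\ab)$. By \eqref{eq:UW} and \eqref{eq:delta}, $|b-\alpha\log m|=O(\rho U^2)\to0$, and hence $\ab U=b+O(1)$. Since $\rho=O(e^{-U})$, $U\ge b-O(1)$ and $t^3e^{-t}$ decreases for $t>3$,
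\[
\varepsilon=O(U^3e^{-U}/b)=O(b^2e^{-b}).
\]
For the terms with $V>1$ we have $w<1/V<1$, so $\rho<2/K$ and $U=O(\log K)$. Also $\sigma>1$ and $W/\sigma\le\ab U+1\le2\ab U$. Thus $\varepsilon=O(\rho U^2)=O\{(\log K)^2/K\}$.

\emph{Part 2.} Here $\ab<1/U\to0$, so $a\to1$ by \eqref{eq:D}. Also $V>W-1\to\infty$, so $w<1/V\to0$. Then \eqref{eq:D} gives $\ab|D|=O(1)$. Let $Q\to\infty$, which implies $J\ge1$ eventually. If $J\ge Q/2$, Lemma~\ref{lem:Phi} gives
\[
\frac{|\alpha-a|}{1-a}\le\frac{\ab|D|}J=O(1/Q).
\]
Otherwise $K(1-a)^2\ge Q/2$, so $\log K/K=o(1-a)$, and \eqref{eq:D} shows that $\ab\ge(1-a)/2$ eventually. Lemma~\ref{lem:Phi} then gives
\[
\frac{|\alpha-a|}{1-a}\le\frac{|D|}{k(1-a)}=O\left\{\frac1{K(1-a)^2}\right\}=O(1/Q).
\]
In both cases $\ab\sim1-a$ and $\delta=O(1/Q)$. Eventually $\sigma>1$, $W\le2\sigma$ and $\rho\le2/K\le4/Q$. Hence $\varepsilon=O(1/Q)$.
\end{proof}

\begin{lemma}\label{lem:theta}
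If $\nu\to\infty$ and $\varepsilon\to0$, then $|\alpha-a|/\{a(1-a)\}+|\tau/T-1|=O(\varepsilon)$.
\end{lemma}
\begin{proof}
For $x$ between $\alpha$ and $a$, the ratios $x/\alpha$ and $(1-x)/\ab$ lie in $[1-\delta,1+\delta]$, and hence so does $y(x,w)/y$. As $\delta\le\varepsilon$, this proves the bound on $\alpha-a$.

Equation \eqref{eq:s1} says that $\psi(w+k)-\psi(w)=\alpha\{\psi(n+\theta)-\psi(y)\}$. Since $|\theta|\le1+w$,
\begin{equation}\label{eq:Psi0}
\Psi(\alpha,w)=\psi(w+k)-\log K-\alpha\{\psi(n+\theta)-\log n\}=O(\rho).
\end{equation}
By Lemma~\ref{lem:Psi} and \eqref{eq:BR}, $\partial_x\Psi(x,w)=O(B+y^{-2})$ for $x$ between $\alpha$ and $a$. By \eqref{eq:UV}, $\alpha\ab B=\ab(U+V)\le W$. Since $\alpha w\le y$, also $\alpha\ab/y^2\le V\le W$. Therefore
\[
\Psi(a,w)=O(\rho+\delta W)=O(\sigma\varepsilon).
\]
For $w'\in[w/2,2w]$ we have $\sigma(a,w')\ge(1-\delta)\sigma/\{4(1+\delta)\}$, which eventually exceeds $\sigma/5$. By Lemma~\ref{lem:Psi}, the function $s\mapsto\Psi(a,we^s)$ then has slope at least $\sigma/60$ on $|s|\le\log2$. As $\varepsilon\to0$, its unique zero $\log\{T/(aw)\}$ is $O(\varepsilon)$. Finally, $\tau/T=(\alpha/a)(aw/T)=1+O(\varepsilon)$.
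\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every subsequence has a further subsequence along which $\nu$ converges in $[0,\infty]$ and $\alpha$ is either always zero or always positive. If $\nu\to\infty$, we may also arrange that one of the two alternatives of Lemma~\ref{lem:alpha} holds throughout. It is enough to prove each asymptotic claim along such subsequences. By Lemmas~\ref{lem:finite} and~\ref{lem:infinite}, $b$ is bounded if $\nu$ has a finite limit, and $b\to\infty$ otherwise. In all cases $\alpha-a\to0$, by Lemma~\ref{lem:finite} or Lemma~\ref{lem:alpha}.

In (i) and (ii), $\nu$ has a finite limit $e^u-1$ and Lemma~\ref{lem:finite} applies. If $\alpha>0$, then $b\to1/\phi(u)\ge2$. If $\alpha=0$, then $u=0$ and $\limsup b\le2$. In (i) only the second possibility can occur. In (ii) both possibilities give $\phi(u)=1/b_0$. The conclusions are then those of Lemma~\ref{lem:finite}.

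In (iii) we have $\nu\to\infty$. Lemmas~\ref{lem:alpha} and~\ref{lem:theta} show that the left side of \eqref{eq:bound} is $O\{b^2e^{-b}+(\log K)^2/K+1/Q\}$, which tends to zero. Suppose that no constant $c_0$ worked in \eqref{eq:bound}. Then for each integer $j$ there would be a partition with $\min\{b,Q\}\ge j$ violating \eqref{eq:bound} with $c_0=j$. Since $b\le\log m$ and $Q\le2K$, these partitions would form a sequence of type (iii), contradicting the estimate just proved.

In (iv) we have $1-a=O(K^{-1/2})$, so $b\to\infty$ and $\nu\to\infty$. The first alternative of Lemma~\ref{lem:alpha} would give $\delta\to0$ and hence $\ab=O(K^{-1/2})$. This is incompatible with $\ab U\ge1$, because $U=O(\log K)$. So the second alternative holds, and $\alpha\to1$, $\theta=\alpha(w-1)\to-1$.
\end{proof}

\section{Proofs of Theorem \ref{thm:second}, the corollaries and Proposition \ref{prop:linear}}\label{app:second}

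\begin{proof}[Proof of Theorem \ref{thm:second}]
We are in case (iii) of Theorem~\ref{thm:main}, so $\nu\to\infty$, $\alpha-a\to0$ and $\tau\sim T$. The numbers $\alpha$, $\ab$ and $y>\ab$ are bounded away from zero, and $1+y$, $1+w$ and $1+T$ have the same order. Hence $T=o(K)$, and $\Lambda$ has the order of $(1+w)U$. In particular $\log K=O(\Lambda)$ and $1+\log(1+T)=o(\Lambda)$.

By \eqref{eq:h}, $\hat I$ is bounded and $\Phi''=2H'+xH''$ is bounded between $\alpha$ and $a$. Since $\Phi'(a)=a\hat I\ge1$, the mean value theorem gives
\[
a-\alpha=\frac{D\,(1+o(1))}{a\hat IK}.
\]
We evaluate $D=\tau S+\alpha R$. By \eqref{eq:BR}, $S\sim\log\{n/(1+T)\}$, and by \eqref{eq:UV}, $\tau S=O(\Lambda)$. So $\tau S=T\log\{n/(1+T)\}+o(\Lambda)$. By \eqref{eq:BR} again, together with $0\le\log(n/N_1)\le\log K$, we have $\alpha R=-a\log(n/N_1)+o(\Lambda)=O(\Lambda)$. This proves \eqref{eq:second}.

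Now let $K/n^a\to\infty$. By \eqref{eq:Finv}, $T\sim n(a/m)^{1/(1-a)}\to\infty$, so that
\[
\frac TK\sim a\Big(\frac am\Big)^{\frac a{1-a}},\qquad\log\frac nT\sim\frac{\log m}{1-a},\qquad\Lambda\sim\frac{aT\log m}{1-a}.
\]
Both factors of $\Lambda$ diverge, and so $\log K=\log(1+T)+\log\{K/(1+T)\}=o(\Lambda)$. The first part of \eqref{eq:second2} now follows from \eqref{eq:second}. It shows in particular that $\rho=o(a-\alpha)$.

By Lemma~\ref{lem:Psi}, $\partial_x\Psi(x,w)\sim\log m/(1-a)$ uniformly for $x$ between $\alpha$ and $a$. With \eqref{eq:Psi0}, this gives $\Psi(a,w)\sim(a-\alpha)\log m/(1-a)$. As $w'\to\infty$ we have $w'\partial_w\Psi(a,w')=1-a+o(1)$, because $z\psi'(z)\to1$. Since $\Psi(a,T/a)=0$, it follows that
\[
\log\frac{aw}T\sim\frac{(a-\alpha)\log m}{(1-a)^2}.
\]
Finally, $\log(\tau/T)=\log(aw/T)+O(a-\alpha)$, which gives the second part of \eqref{eq:second2}.
\end{proof}

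In the next two proofs, deterministic results are applied to random partitions by passing to almost surely convergent subsequences. Note that (A$'$) implies $m\pto\infty$.

\begin{proof}[Proof of Corollary \ref{cor:four}]
By (B$'$) and Scheff\'e's lemma, the empirical law of $N_2,\dots,N_K$ converges to $(p_r)$ in total variation, in probability. In particular $J\ge1$ with probability tending to one. By \eqref{eq:h}, both $h_r(\alpha^*)-\log r$ and $h_r'(\alpha^*)$ are bounded in $r$. Therefore
\[
\Delta=\frac1k\sum_{j=2}^K\log N_j-\sum_rp_r\log r+o_p(1),\qquad(\alpha^*)^{-2}+H'(\alpha^*)\pto I^*.
\]
The function $H(x)-1/x$ vanishes at $a$, so $\Delta=(\alpha^*-a)\{x^{-2}+H'(x)\}$ for some $x$ between $a$ and $\alpha^*$. The last factor is at least $1$, and by \eqref{eq:h} it tends to $I^*$ if $a\pto\alpha^*$. Thus \eqref{eq:iff}, $\Delta\pto0$ and $a\pto\alpha^*$ are equivalent. By Theorem~\ref{thm:main} they are also equivalent to $\hat\alpha\pto\alpha^*$. When they hold,
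\begin{equation}\label{eq:lin}
\alpha^*-a=\frac\Delta{I^*}(1+o_p(1)),\qquad\hat\theta+\hat\alpha=F_a^{-1}(z)(1+o_p(1)),
\end{equation}
where $z=\log(K/n^a)=\{\gamma-\alpha^*+o_p(1)\}\log n$.

If $\alpha^*>\gamma$, the claim follows at once from \eqref{eq:Finv}. If $\alpha^*<\gamma$, then \eqref{eq:Finv} gives
\[
\log F_a^{-1}(z)=\log n+\frac{\log(a/m)}{1-a}+o_p(1)
=\log n+\frac{\log(\alpha^*/m)}{1-\alpha^*}+\frac{(\alpha^*-a)\log m}{(1-a)(1-\alpha^*)}+o_p(1).
\]
The claim follows from \eqref{eq:lin} and $\log m=\{1-\gamma+o_p(1)\}\log n$.

If $\alpha^*=\gamma$ and $\xi=O_p(1)$, put $z'=\log(K/n^\gamma)+\xi$. By \eqref{eq:lin}, $z-z'\pto0$ and $(a-\gamma)z\pto0$. For deterministic sequences with these two properties and $a\to\gamma$, we have $F_a^{-1}(z)\sim F_\gamma^{-1}(z')$. Indeed, we may assume that $z$ converges in $[-\infty,\infty]$, and then use continuity for a finite limit and \eqref{eq:Finv} for an infinite one.

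Finally, $h_r(\alpha^*)=O(\log r)$ for $r\ge2$, so $|\Delta|$ is at most a constant times
\[
\sum_{r\ge2}|M_r/K-p_r|\log r+\frac{\log n}K .
\]
If $\gamma>0$ and \eqref{eq:AB} holds, this is $o_p(1/\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Since $\Delta\pto0$, \eqref{eq:lin} holds and $\sqrt K(a-\alpha^*)\dto-Z/I^*$. If $\gamma<\alpha^*$, then $T\pto0$ and $\Lambda=O_p(\log K)$. If $\gamma\ge\alpha^*$, then \eqref{eq:Finv} gives $\Lambda=n^{\beta+o_p(1)}$ with $\beta=(\gamma-\alpha^*)/(1-\alpha^*)$, and $\beta-\gamma/2$ has the sign of $\gamma-\gamma_c$. So for $\gamma<\gamma_c$ we have $\Lambda=o_p(\sqrt K)$, and the first claim follows from \eqref{eq:second}.

For $\gamma>\gamma_c$, \eqref{eq:second2} applies, and $a-\hat\alpha=n^{\beta-\gamma+o_p(1)}$ dominates $a-\alpha^*=O_p(K^{-1/2})$. Since $(a-\alpha^*)\log m\pto0$ and $\hat I\pto I^*$, we may replace $(a,\hat I)$ by $(\alpha^*,I^*)$ in \eqref{eq:second2}.
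\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
The empirical laws of the block sizes, with or without $N_1$, have bounded means. So $(p_r)$ is a probability mass function with finite mean, and both laws converge to it in $\ell^1$ with weight $1+\log r$. By \eqref{eq:h}, $H(x)\to\sum_rp_rh_r(x)$ locally uniformly on $[0,1)$, and hence $a\to\alpha^*$.

As $\theta/(\theta+i)$ increases in $\theta$, we have $\theta S\ge-\alpha h_n(\alpha)$. Since $N_1\ge2$, \eqref{eq:s3} gives $D\ge-1-\log n$. So $\limsup\alpha\le\alpha^*$ by Lemma~\ref{lem:Phi}. For $\theta>0$ we have $(n-1)\theta/(\theta+n)\le\theta S\le k$, and so $\theta=O(K)$ because $\mu>1$. Next, \eqref{eq:s1} gives
\[
\frac{n-K}k\ge\sum_{i=K}^{n-1}\frac1{\theta+i}=\sum_{i=1}^k\frac{i\ab}{(\theta+i\alpha)(\theta+i)}\ge\frac\ab4\sum_{1+|\theta|\le i\le k}\frac1i .
\]
The left side is bounded, so $\liminf\theta/K>0$. This proves the compactness claim.

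Up to a term free of $(x,\lambda)$, the function $K^{-1}L(x,\lambda K)$ equals
\[
\frac1K\sum_{i=1}^k\log\Big(\lambda+\frac{xi}K\Big)-\frac1K\sum_{i=1}^{n-1}\log\Big(\lambda+\frac iK\Big)-\sum_r\frac{M_r}K\int_0^xh_r(s)\,ds .
\]
This converges to $\mathcal L$ uniformly on compact subsets of $[0,1)\times(0,\infty)$, so every limit point $(x,\lambda)$ maximizes $\mathcal L$. Dividing \eqref{eq:s3} by $k$ and passing to the limit gives $1-x\sum_rp_rh_r(x)=\lambda\log(1+\mu/\lambda)>0$. Hence $x<\alpha^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

In this section $(\alpha,\theta)=(\alpha,\theta_n)$ is the true parameter, and $S=\sum_{i=1}^{n-1}(\theta+i)^{-1}$ is evaluated there. Put
\[
s=\log\frac n\theta,\qquad\kappa=\frac{\theta^{1-\alpha}n^\alpha}\alpha=\frac{\theta e^{\alpha s}}\alpha,\qquad
A=\operatorname{diag}\left\{(\kappa I_\alpha)^{-1/2},\Big(\frac{\alpha\theta}{1-\alpha}\Big)^{1/2}\right\}.
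\]
Then $s\to\infty$, $\theta=o(\kappa)$ and $S=O(s)$. We proceed as follows.
\begin{enumerate}
\item Prove laws of large numbers for $K$ and $M_r$, by the moment method that \citet{ABF26} use for $\theta=\lambda n^\beta$.
\item Find the limit of the rescaled Hessian near the true parameter.
\item Prove a central limit theorem for the score. As in \citet{KMK26}, we use its martingale structure.
\item Localize the MLE by Theorem~\ref{thm:main} and expand the score.
\end{enumerate}

\emph{Step 1.} By \citet[Chapter 3]{Pit06} and \citet[Proposition 1]{FLP13}, we have $\mathbb E[K]=(\theta/\alpha)\{(\theta+\alpha)_n/(\theta)_n-1\}$ and, for $jr\le n$,
\[
\mathbb E[M_r(M_r-1)\cdots(M_r-j+1)]=q_\alpha(r)^j\Big(\frac\theta\alpha\Big)_j\frac{n!}{(n-jr)!}\frac{(\theta+j\alpha)_{n-jr}}{(\theta)_n}.
\]
Since $\Gamma(z+c)/\Gamma(z)\sim z^c$ as $z\to\infty$, these expressions are equivalent to $\kappa$ and to $\{\kappa q_\alpha(r)\}^j$ respectively, for fixed $j$ and $r$. Taking $j=1,2$ shows that $M_r/\kappa\pto q_\alpha(r)$. Moreover $\mathbb E[\sum_{r>r_0}M_r]/\kappa\to\sum_{r>r_0}q_\alpha(r)$, which is arbitrarily small for large $r_0$. Hence $K/\kappa\pto1$, and $\sum_r|M_r/K-q_\alpha(r)|\pto0$.

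\emph{Step 2.} Fix any sequence $\eta_n\to0$. By Step 1 and \eqref{eq:h}, the following hold uniformly over $|\alpha'-\alpha|\le\eta_n$ and $|\theta'/\theta-1|\le\eta_n$:
\begin{align*}
-\partial_\alpha^2L(\alpha',\theta')&=\sum_{i=1}^k\frac{i^2}{(\theta'+i\alpha')^2}+\sum_rM_rh_r'(\alpha')=\kappa I_\alpha(1+o_p(1)),\\
-\partial_\theta^2L(\alpha',\theta')&=\sum_{i=1}^k\frac1{(\theta'+i\alpha')^2}-\sum_{i=1}^{n-1}\frac1{(\theta'+i)^2}=\Big(\frac1{\alpha\theta}-\frac1\theta\Big)(1+o_p(1)),\\
-\partial_\alpha\partial_\theta L(\alpha',\theta')&=\sum_{i=1}^k\frac i{(\theta'+i\alpha')^2}=O(s)=o\{(\kappa/\theta)^{1/2}\}.
\end{align*}
Here the sums over $i$ are compared with integrals, using $\theta\to\infty$ and $\theta/K\pto0$. Thus $-A\nabla^2L\,A$ converges in probability to the identity matrix, uniformly on these neighbourhoods.

\emph{Step 3.} Generate the partition sequentially \citep[Chapter 3]{Pit06}. When the first $i$ items form $K_i$ blocks, item $i+1$ opens a new block with probability $(\theta+\alpha K_i)/(\theta+i)$, and joins a given block of size $r$ with probability $(r-\alpha)/(\theta+i)$. Define
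\[
(X_i,\zeta_i)=\Big(\frac{K_i}{\theta+\alpha K_i},\frac1{\theta+\alpha K_i}\Big)\ \text{in the first case},\qquad
(X_i,\zeta_i)=\Big(-\frac1{r-\alpha},0\Big)\ \text{in the second},
\]
and let $Y_i=\zeta_i-1/(\theta+i)$. The pairs $(X_i,Y_i)$, $1\le i<n$, are martingale differences, and their sum is $\nabla L(\alpha,\theta)$. Since $|X_i|\le\max\{1/\alpha,1/(1-\alpha)\}$ and $|Y_i|\le1/\theta$, the vectors $A(X_i,Y_i)^\top$ are bounded by a deterministic sequence tending to zero. Furthermore,
\[
\sum_iX_i^2=-\partial_\alpha^2L,\qquad\sum_iY_i^2=-\partial_\theta^2L-2\sum_i\frac{Y_i}{\theta+i},\qquad
\sum_i|X_iY_i|=O\Big(\sum_i\zeta_i+S\Big)=O(s).
\]
The martingale $\sum_iY_i/(\theta+i)$ has variance at most $\theta^{-2}\,\mathbb E[\sum_i\zeta_i^2]\le1/(\alpha\theta^3)$, so it is $o_p(1/\theta)$. By Step 2, the quadratic variation matrix of $A\nabla L(\alpha,\theta)$ therefore tends to the identity in probability.

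If the increments of a martingale array are uniformly $o(1)$ and their squares have a sum tending in probability to a constant $v$, then the martingale converges in law to $N(0,v)$ \citep[Theorem 3.2 and the remarks after it]{HH80}. Applying this to linear combinations of the two coordinates gives $A\nabla L(\alpha,\theta)\dto(Z_1,Z_2)^\top$.

\emph{Step 4.} By \eqref{eq:grad} and Step 3,
\[
k\{1-\Phi(\alpha)\}=\theta S+\alpha h_{N_1}(\alpha)+\alpha\partial_\alpha L+\theta\partial_\theta L=O_p(\theta s+\log n+\sqrt\kappa).
\]
By Step 1, $J\ge1$ with probability tending to one. Eventually $\kappa\ge n^\alpha$ and $s\le\log n$, so Lemma~\ref{lem:Phi} gives
\[
a-\alpha=O_p(se^{-\alpha s}+n^{-\alpha/2})=o_p(1/s).
\]
Step 1 also gives $m=\alpha e^{(1-\alpha)s}(1+o_p(1))$. Consequently
\[
\Big(\frac{aK}{n^a}\Big)^{\frac1{1-a}}=n\Big(\frac am\Big)^{\frac1{1-a}}=n\exp\Big\{-\frac{1-\alpha}{1-a}\,s+o_p(1)\Big\}=\theta(1+o_p(1)).
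\]
In particular $K/n^a\pto\infty$. Theorem~\ref{thm:main}(iii) and \eqref{eq:Finv} now give $\hat\alpha\pto\alpha$ and $\hat\theta/\theta\pto1$.

If $\eta_n\to0$ slowly enough, then with probability tending to one the MLE lies in the neighbourhood of Step 2 and satisfies $\nabla L(\hat\alpha,\hat\theta)=0$. Integrating the Hessian along the segment from $(\alpha,\theta)$ to $(\hat\alpha,\hat\theta)$ gives
\[
A\nabla L(\alpha,\theta)=\{\mathrm{Id}+o_p(1)\}\,A^{-1}(\hat\alpha-\alpha,\ \hat\theta-\theta)^\top .
\]
The theorem follows from Step 3 and $K/\kappa\pto1$. \qed

\end{document}
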